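# The Exact Intermediate Efficiency of Power Divergence Tests for Uniformity of a Multinomial Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test uniformity of a multinomial distribution with a growing number of cells by power divergence statistics. For every parameter $d>-1$ we find the first-order asymptotics of the $\alpha$-intermediate slope, at every rate of approach of the alternatives between the Pitman and Bahadur settings. One formula covers very sparse, sparse and dense models. It gives a necessary and sufficient condition for the slope to take its Gaussian value, and it settles the conjecture and the open cases stated by Mirakhmedov (2022a). It also reveals a threshold for $d<0$, beyond which the Freeman–Tukey test loses up to half of its efficiency.

## 1. Introduction

Let $(\eta_1,\dots,\eta_N)$ be the cell frequencies of $n$ independent observations with cell probabilities $p_1,\dots,p_N$. Put $\lambda=\lambda_n=n/N$, and assume that $N\to\infty$ and $n\lambda\to\infty$. We test $H_0:p_m\equiv N^{-1}$ against alternatives for which
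$$\varepsilon=\varepsilon(N)=N^{-1}\sum_{m=1}^N(Np_m-1)^2\to0 .$$
The $h$-test rejects $H_0$ when $S_N^h=\sum_m h(\eta_m)$ is large. The power divergence statistics (PDS) of Cressie and Read (1984) correspond to
$$h_d(k)=\frac{2k\,[(k/\lambda)^d-1]}{d(d+1)}\quad(d>-1,\ d\neq0),\qquad h_0(k)=2k\log(k/\lambda),$$
with $h_d(0)=0$. The values $d=1,0,-1/2$ give the chi-square statistic $\chi_N^2$, the log-likelihood ratio statistic $\Lambda_N$ and the Freeman–Tukey statistic. We also consider count statistics: the number $\mu_r$ of cells with exactly $r$ observations, and the number of collisions $C_n=\sum_m(\eta_m-1)_+$.

Pitman alternatives have $\varepsilon\asymp(n\lambda)^{-1/2}$, and against them the chi-square test is the best $h$-test (Holst, 1972). Against fixed alternatives in dense models it is inferior to the log-likelihood ratio test (Quine and Robinson, 1985). The intermediate approach of Kallenberg (1983) concerns the region in between. There Ivchenko and Mirakhmedov (1995) compare $h$-tests by the exponent of the significance level at non-degenerate power. This is the $\alpha$-intermediate asymptotic efficiency ($\alpha$-IAE).

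Mirakhmedov (2022a) computed this exponent for the PDS in zones where the normal approximation gives the right answer. We compute it in the whole intermediate region, and so answer three questions:

- For which alternatives, exactly, is the Gaussian value of the exponent correct?
- What is the exponent when the Gaussian value fails?
- How do the tests compare in dense models when $\varepsilon\to0$ but $\lambda\varepsilon\not\to0$?

Section 2 reviews earlier work. Section 3 states the results and Section 4 compares the tests. The proofs are in Section 5, and they use four auxiliary assertions proved in the Appendix.

## 2. Brief survey

The model is called very sparse, sparse or dense according as $\lambda$ tends to $0$, to a positive number or to $\infty$. We write $\xi_\mu$ for a Poisson variable with mean $\mu$, and put $\xi=\xi_\lambda$, $\pi_k(\mu)=P\{\xi_\mu=k\}$ and $\Delta h(k)=h(k+1)-h(k)$. The notation $a_n\ll b_n$ means $a_n=o(b_n)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Set
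$$g(k)=h(k)-Eh(\xi)-(k-\lambda)E\Delta h(\xi),\quad \sigma^2(h)=Eg^2(\xi),\quad \rho=\rho(h,\lambda)=\frac{\lambda E\Delta^2h(\xi)}{\sqrt2\,\sigma(h)}. \tag{2.1}$$
Then $g(\xi)$ is orthogonal to $1$ and $\xi$, and $\rho$ is its correlation with $\xi^2-(2\lambda+1)\xi$. Further, let
$$A_0(h)=Eh(\xi),\qquad A_1(h)=N^{-1}\sum_mEh(\xi_{np_m}),\qquad \tilde S_N^h=\frac{S_N^h-NA_0(h)}{\sigma(h)\sqrt N}.$$
The slope of the $h$-test and its Gaussian value are
$$e_N^\alpha(S_N^h)=-\log P_0\{S_N^h>NA_1(h)\},\qquad e_N^0(h)=\tfrac14\rho^2n\lambda\varepsilon^2 .$$
The $\alpha$-IAE of the $h$-test with respect to the $h'$-test is $e(h,h')=\lim e_N^\alpha(S_N^h)/e_N^\alpha(S_N^{h'})$.

Let $\Im$ be the family of sequences of alternatives such that
$$\varepsilon\to0,\qquad\sqrt{n\lambda}\,\varepsilon\to\infty,\qquad\max_m|np_m-\lambda|=o(1+\lambda). \tag{2.2}$$
Let $\Im_{alt}$ be the subfamily on which $\lambda\varepsilon\to0$. The two families coincide when $\lambda$ is bounded. The last condition in (2.2) is implied by the condition $\max_m|np_m-\lambda|=o(\sqrt\lambda)$, which Mirakhmedov (2022a) uses to expand $A_1(h)$.

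Earlier work gives sufficient conditions for
$$e_N^\alpha(S_N^h)\sim e_N^0(h). \tag{2.3}$$
Ivchenko and Mirakhmedov (1995) proved (2.3) on $\Im_{alt}$ for sparse models under Cramér's condition, which covers $d\le0$. Mirakhmedov (2022a, 2022b), using the large deviation results of Mirakhmedov (2020, 2022c), states (2.3) for $h_d$ in the following zones.

- *Sparse models:* $\varepsilon\ll n^{-d^*/(1+2d^*)}$, where $d^*=\max(1,d)$.
- *Very sparse models:* $n\lambda^3\to\infty$ and $\sqrt{n\lambda}\,\varepsilon\ll\min\{n^{1/4},(n\lambda^3)^{1/(2+4d_+)}\}$.
- *Dense models:* $\varepsilon\ll(n\lambda^2)^{-1/3}$ (but see Remark 3.2). For $d=0,1$ the estimates of Kallenberg (1985) add further zones, including all of $\Im_{alt}$ when $N\ll n^{3/8}$.

Mirakhmedov (2022a) also shows that the chi-square slope is $o(n\lambda\varepsilon^2)$ when $\varepsilon\gg(n\lambda)^{-1/3}L^{2/3}$, where
$$L=\log(e+N^2/n).$$
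That paper conjectures (2.3) on all of $\Im_{alt}$ for $d\le0$ in very sparse models. It lists the remaining zones for $\chi_N^2$ and $\Lambda_N$ as open.

Some related results come from outside this line of work. Huang and Meyn (2013) found error exponents in very sparse models for alternatives at a fixed distance. Gupta and Price (2022) obtained Gaussian exponents for a Huber statistic, for $\mu_0$ when $n\le N$, and for $\chi_N^2$ when $n\asymp N$ and the exponent lies between $\log n$ and $n^{1/13}$. Yu and Miao (2025) proved a moderate deviation principle for Pearson's statistic. Agrawal (2022) gave sub-gamma concentration bounds for $\Lambda_N$. Harremoës and Vajda (2010) studied the Bahadur efficiency of the PDS.

## 3. New results

Put $\ell(y)=y-\log(1+y)$ and, for $u\ge0$,
$$\phi_d(u)=\frac{2\,[u^{1+d}-1-(1+d)(u-1)]}{d(d+1)},\qquad\phi_0(u)=2(u\log u-u+1).$$
Define $j_d$ by
$$j_d(\phi_d(u))=\phi_0(u)/2,\qquad\text{where } u\ge1\text{ if }d\ge0,\quad\text{and } 0\le u\le1\text{ if }d<0. \tag{3.1}$$
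For $d<0$ this defines $j_d$ on $[0,a_d]$, where $a_d=2/(1+d)$ and $j_d(a_d)=1$. We then extend it by $j_d(s+a_d)=j_d(s)+1$. Finally put
$$b_n=\rho\,\sigma(h_d)/\sqrt2=\tfrac12\lambda E\Delta^2h_d(\xi).$$
One has $b_n\asymp\min(1,\lambda)^{1-d}$, and $b_n\to1$ in dense models. Also $\rho\to1$ in both very sparse and dense models (see Assertion 3).

**Theorem 3.1.** *Fix $d>-1$, and let $\lambda$ be arbitrary. In the minima below $y$ ranges over $[0,1]$, except that only $y=0$ is admitted when both $d<0$ and $\lambda<1$.*

*(i) If $x\to\infty$ and $x=o(\sqrt{n\lambda})$, then*
$$-\log P_0\{\tilde S_N^{h_d}>x\}\sim\min_y\Big\{\frac N2\,\ell\big((1-y)x\sqrt{2/N}\big)+\lambda\, j_d\big(yx\,\sigma(h_d)\sqrt N/\lambda\big)\Big\}. \tag{3.2}$$

*(ii) For every sequence of alternatives in $\Im$,*
$$e_N^\alpha(S_N^{h_d})\sim\min_y\Big\{\frac N2\,\ell\big((1-y)\rho\lambda\varepsilon\big)+\lambda\, j_d(y\,b_nN\varepsilon)\Big\}. \tag{3.3}$$

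*(iii) If an $h_d$-test of level $\alpha_n$ has power bounded away from $0$ and $1$ against such a sequence, then $-\log\alpha_n\sim e_N^\alpha(S_N^{h_d})$.*

In (3.3) a share $1-y$ of the deviation is produced by all cells together. The share $y$ is produced by exceptional cells. For $d>0$ there is one overloaded cell. For $d<0$ there are a number of empty cells and one depleted cell. The next three theorems evaluate the minimum.

For $d>0$ put
$$U_n=\Big(\frac{d(d+1)}2\,b_nN\varepsilon\Big)^{1/(1+d)},\qquad\kappa_n=\frac{\lambda U_n\log(e+U_n)}{e_N^0(h_d)},$$
$$\Psi_d(\kappa)=\min_{0\le y\le1}\big\{(1-y)^2+\kappa y^{1/(1+d)}\big\},\qquad\kappa_d^*=\frac{2+2d}{1+2d}\Big(\frac{2d}{1+2d}\Big)^{d/(1+d)},$$
and let $\Psi_d(\infty)=1$.

**Theorem 3.2.** *Let the alternatives belong to $\Im_{alt}$, and let $\lambda$ be arbitrary.*

*(i) If $-1<d\le0$, then (2.3) holds.*

*(ii) If $d>0$, then*
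$$e_N^\alpha(S_N^{h_d})\sim e_N^0(h_d)\,\Psi_d(\kappa_n).$$
*In particular, (2.3) holds if and only if $\liminf\kappa_n\ge\kappa_d^*$. If $\kappa_n\to0$, the slope is equivalent to $\lambda U_n\log U_n$.*

*(iii) Let $d>0$. If $N=O(\sqrt n)$, then $\kappa_n\to\infty$. If $N\gg\sqrt n$, then $\kappa_n\to\infty$, $\kappa_n\asymp1$ or $\kappa_n\to0$ according as $\varepsilon\ll\varepsilon_d^*$, $\varepsilon\asymp\varepsilon_d^*$ or $\varepsilon\gg\varepsilon_d^*$, where*
$$\varepsilon_d^*=\Big(\frac{\min(1,\lambda)^{1-d}L^{1+d}}{n^d\lambda}\Big)^{1/(1+2d)} .$$

**Remark 3.1.** Part (i) proves the conjecture of Mirakhmedov (2022a, Section 4). The condition $n\lambda^3\to\infty$ is not needed for any $d$.

**Remark 3.2.** Theorem 3.3 of Mirakhmedov (2022a) states (2.3) for every $d>-1$ when $\lambda\to\infty$ and $\varepsilon\ll(n\lambda^2)^{-1/3}$. For $d>1$ this needs an additional lower bound on $\lambda$. For example, $d=2$, $\lambda\sim\log N$ and $\varepsilon=N^{-3/8}$ satisfy those conditions. Yet the slope has order $N^{5/24}\log^2N$, whereas $e_N^0(h_2)\asymp N^{1/4}\log^2N$.

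**Theorem 3.3.** *(i) On the whole of $\Im$,*
$$e_N^\alpha(\Lambda_N)\sim\tfrac N2\,\ell\big(\rho(h_0,\lambda)\lambda\varepsilon\big).$$

*(ii) On $\Im_{alt}$, if $n\lambda\varepsilon^3/L^2\to\zeta\in[0,\infty]$, then*
$$\frac{e_N^\alpha(\chi_N^2)}{n\lambda\varepsilon^2}\to\frac14\,\Psi_1\Big(\frac4{3\sqrt\zeta}\Big).$$
*The limit equals $1/4$ if and only if $\zeta\le3/2$.*

We now turn to alternatives outside $\Im_{alt}$. These occur only in dense models.

**Theorem 3.4.** *Let the alternatives belong to $\Im$, with $\lambda\varepsilon\to\tau\in(0,\infty]$ and $N\varepsilon\to\omega\in[0,\infty]$.*

*(i) If $\omega=0$, then $e(h_d,h_0)=1$ for all $d>-1$.*

*(ii) If $0<\omega<\infty$, then $e(h_d,h_0)=2j_d(\omega)/\omega$ for $\tau=\infty$, and for $\tau<\infty$*
$$e(h_d,h_0)=\frac1{\ell(\tau)}\min_{0\le y\le1}\Big\{\ell((1-y)\tau)+\frac{2\tau}\omega j_d(y\omega)\Big\}.$$

*(iii) If $\omega=\infty$, then $e(h_d,h_0)=0$ for $d>0$, while for $d<0$*
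$$e(h_d,h_0)=\begin{cases}1,&\tau\le(1+d)/|d|,\\[2pt] \dfrac{(1+d)(1+\tau)+\log|d|}{\tau-\log(1+\tau)},&(1+d)/|d|<\tau<\infty,\\[6pt] 1+d,&\tau=\infty.\end{cases}$$

The last theorem covers the count statistics.

**Theorem 3.5.** *Let $\lambda\to\lambda_\infty\in[0,\infty)$. Let $h$ be a fixed function with $h(k)=O(k\log k)$ and $E\Delta^2h(\xi_{\lambda_\infty})>0$. Then (2.3) holds on the whole of $\Im$. In particular, in every very sparse model the statistics $\mu_0$, $-\mu_1$, $\mu_2$ and $C_n$ have slope $(1+o(1))\,n\lambda\varepsilon^2/4$.*

For $\lambda_\infty>0$ this is the result of Ivchenko and Mirakhmedov (1995). For $\mu_0$, and hence $C_n$, see also Gupta and Price (2022).

## 4. Concluding remarks

**Very sparse models.** All PDS with $d\le0$ and the count statistics of Theorem 3.5 are equally efficient on $\Im$. A PDS with $d>0$ shares this efficiency until $\varepsilon$ reaches the order $(L^{1+d}/(n\lambda)^d)^{1/(1+2d)}$.

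**Sparse models.** Let $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$. The $h_d$-test keeps its Pitman efficiency with respect to $\Lambda_N$ if $d\le\gamma/(1-2\gamma)$. For larger $d$ its efficiency is zero. For the value $d=2/3$ recommended by Cressie and Read, (2.3) holds up to the order $n^{-2/7}\log^{5/7}n$. The earlier zones were $\varepsilon\ll n^{-3/8}$ and $\varepsilon\ll n^{-1/3}$ (Mirakhmedov, 2022a and 2022b respectively).

**Dense models.** By (3.3) with $y=0$ and Theorem 3.3(i), no PDS is more efficient than $\Lambda_N$ anywhere in $\Im$. By Theorem 3.4, $\Lambda_N$ is the only PDS with this property in all dense models. For instance, let $\sqrt n\ll N\ll n$. The Freeman–Tukey test is as efficient as $\Lambda_N$ exactly when $\limsup\lambda\varepsilon\le1$, and its efficiency is $1/2$ when $\lambda\varepsilon\to\infty$.

**The chi-square test.** On $\Im_{alt}$ it is optimal among the tests of Theorems 3.2 and 3.5 if and only if
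$$\varepsilon\le(1+o(1))\Big(\frac{3L^2}{2n\lambda}\Big)^{1/3}.$$
Sufficiency follows from $|\rho|\le1$. Beyond this boundary it is beaten by $\Lambda_N$ in very sparse and dense models. In sparse models it is beaten by $h(k)=\min(k^2,A)$ with $A$ large, since $\rho(h,\lambda)\to1$ as $A\to\infty$.

All these results concern the logarithm of the level under a uniform hypothesis. We do not obtain the level itself up to a factor $1+o(1)$.

## 5. Proofs

Several ideas below have precedents. The competition between a Gaussian bulk and one large summand goes back, for independent variables, to Nagaev (1969). Rate functions of the form $\Psi_d$ appear in Brosset et al. (2020). Configurations with several saturated summands and one partial summand appear in Klein et al. (2020). An overloaded cell is used to bound the tail of $\chi_N^2$ from below by Quine and Robinson (1985) and Mirakhmedov (2022a).

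The main difficulty here is to pass from independent Poisson variables to the multinomial law. We cannot afford to lose a power of $n$, because the exponent may be much smaller than $\log n$. For the upper bound we use an averaging device in the manner of Hoeffding (1963). For the lower bound we combine a bounded change of measure with the classical embedding in Poisson processes (Holst, 1986).

**Normalization.** It suffices to prove each statement along some subsequence of an arbitrary subsequence, and we pass to subsequences freely. Thus let $\lambda\to\lambda_\infty\in[0,\infty]$.

Adding a linear function to $h$, or multiplying $h$ by a positive number, changes neither $\tilde S_N^h$ nor $\rho$ nor the slope. Put $f_d(k)=2(k^{1+d}-k)/(d(d+1))$ and $f_0(k)=2k\log k$. Up to linear terms, $h_d(k)$ equals both $\lambda^{-d}f_d(k)$ and $\lambda\phi_d(k/\lambda)$. So we may replace $h$ by a function $f$ of one of three kinds.

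- **(a)** $\lambda_\infty<\infty$, and $f$ is fixed, with $f(0)=f(1)=0$, $f(k)=O(k\log k)$ and $E\Delta^2f(\xi_{\lambda_\infty})>0$. This covers Theorem 3.5, and also $f=f_d$ with $d\le0$, since $f_d$ is strictly convex.
- **(b)** $\lambda_\infty<\infty$, $d>0$ and $f=f_d$. Put $q=\lambda^{-d}$.
- **(c)** $\lambda_\infty=\infty$, $d>-1$ and $f(k)=\lambda\phi_d(k/\lambda)$. Put $q=1$.

From now on $g$ is formed from $f$ as in (2.1). Let $\bar d=\max(2,1+d)$, with $\bar d=2$ in case (a). Put
$$v=\sigma(f),\qquad M=Nv^2,\qquad T=\sum_mg(\eta_m),$$
$$H(k)=k\log(k/\lambda)-k+\lambda,\qquad z_k=\frac{k-\lambda}{\sqrt{1+\lambda}},\qquad Z=z_\xi .$$
Then $\tilde S_N^h=T/\sqrt M$. By Assertion 3, $v\asymp\min(1,\lambda)$, so $M\to\infty$. With $t=x\sqrt M$, the conditions on $x$ become
$$t/\sqrt M\to\infty,\qquad t=o(nv). \tag{5.1}$$
In particular $t\to\infty$ and $t=o(n)$. In cases (a) and (b) we also have $t=o(M)$.

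Define
$$B(u)=\frac N2\,\ell\Big(\frac{\sqrt2\,u}{Nv}\Big),\qquad R(t)=\min_{0\le s\le t}\{B(t-s)+J(s)\}.$$
Here $J(s)=\lambda j_d(qs/\lambda)$ in cases (b) and (c). In case (a), $J(s)=c_0s$, with $c_0$ from Assertion 3(iii). We write $R=R(t)$.

Since $\ell(y)/y^2$ decreases and $\ell(y)\le\min(y^2/2,y)$, Assertion 1 gives
$$R(t)\le R(at)\le a^CR(t)\quad(a\ge1),\qquad R\le B(t)\le\min\Big(\frac{t^2}{2M},\frac tv\Big). \tag{5.2}$$
Moreover $R\ge\min\{B(t/2),J(t/2)\}\to\infty$. Indeed, $B(t/2)\ge c\min(x^2,x\sqrt N)$. In case (a) clearly $J(t/2)\to\infty$, and in case (c) we have $J(t/2)\ge c\min(t,\lambda)$. In case (b), $J(t/2)=H(k)$ for a real $k\to\infty$.

**Proposition 5.1.** *In cases (a)–(c), (5.1) implies $-\log P_0\{T>t\}\sim R(t)$.*

**Proof of the upper bound on the probability.** Fix $\delta\in(0,1/4)$ with $1/\delta$ an integer. For a sequence $K\to\infty$ chosen below, put
$$\bar g(k)=g(k)I\{|z_k|\le K\},\qquad\hat H(k)=H(k)I\{|z_k|>K\},$$
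$$X=\sum_m\bar g(\eta_m),\qquad V=\sum_m\hat H(\eta_m).$$
By Assertions 1 and 3(iii), $J(g(k)_+)\le(1+o(1))H(k)$ uniformly in $|z_k|>K$. Since $J$ is increasing and subadditive, $J((T-X)_+)\le(1+o(1))V$. Hence, for large $n$,
$$T>t\quad\Longrightarrow\quad B(X_+)+V\ge(1-\delta)R. \tag{5.3}$$

We claim that $K$ can be chosen with the following property. For each sequence $u\ge0$ with $B(u)\le R$ there is $\theta\ge0$, equal to zero when $u=0$, such that $G=(1-\delta)(\theta\bar g+\hat H)$ satisfies
$$N\log Ee^{G(\xi)}\le(1-\delta)(\theta u-B(u))+o(R). \tag{5.4}$$
Write $a=(1-\delta)\theta$. By Assertion 2(ii),
$$Ee^{G(\xi)}\le Ee^{a\bar g(\xi)}+Cv^2e^{-cK}. \tag{5.5}$$

*Suppose first that $R=o(M)$.* Put $\vartheta=\sqrt{R/M}$, $K=\log^2(1/\vartheta)$ and $\theta=u/M$. As $B(u)=o(N)$, we have $B(u)\sim u^2/(2M)$, so $\theta\le2\vartheta$. Further, $e^{-cK}=o(\vartheta^2)$ and $\theta\max|\bar g|\le C\vartheta K^{\bar d}\to0$. Since $Eg(\xi)=0$, Assertion 2(ii) gives $|E\bar g(\xi)|\le Cv^2e^{-cK}$. Taylor's formula in (5.5) now yields
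$$Ee^{G(\xi)}\le1+a^2v^2/2+o(v^2\vartheta^2).$$
So the left side of (5.4) is at most $(1-\delta)^2u^2/(2M)+o(R)$. This proves (5.4), because $\theta u-B(u)\ge u^2/(2M)$.

*Suppose next that $R\ge cM$.* By (5.2), $t\ge cM$, so we are in case (c). Put $K=\lambda^{1/4}$ and $\theta=u/(2N+2u)<1/2$. On $|z_k|\le K$ we have $k/\lambda\to1$, and so $f(k)=(2+o(1))H(k)$. By Assertion 3(ii) and the bound $|z_k|\le1+4H(k)$,
$$e^{a\bar g(\xi)}\le Ce^{(1-\delta/2)H(\xi)}.$$
The right side is uniformly integrable by Assertion 2(i). Also $g(\xi)$ converges in law to $Y^2-1$, where $Y$ is standard normal. Therefore
$$\log Ee^{G(\xi)}\le\Gamma(a)+o(1),\qquad\Gamma(a)=-a-\tfrac12\log(1-2a).$$
By convexity $\Gamma(a)\le(1-\delta)\Gamma(\theta)$. Direct calculation gives $N\Gamma(\theta)=\theta u-\frac N2\ell(u/N)$. Since $v^2\to2$, we have $\frac N2\ell(u/N)=B(u)+o(R)$. As $N=O(R)$, (5.4) follows.

Now define $u_i$ by $B(u_i)=i\delta R$ for $0\le i\le1/\delta$, and let $\theta_i$ be the corresponding values of $\theta$. On the event $T>t$, take the largest $i$ with $u_i\le X_+$. By (5.3), $V\ge(1-2\delta)R-B(u_i)$. Since $\theta_0=0$, it follows that
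$$\theta_iX+V\ge\theta_iu_i-B(u_i)+(1-2\delta)R.$$
Apply Assertion 4 and (5.4) to each of these $1+1/\delta$ events. We obtain
$$P_0\{T>t\}\le C\exp\{-(1-\delta)^2(1-2\delta)R+o(R)\}.$$
As $R\to\infty$ and $\delta$ is arbitrarily small, the upper bound follows.

**Proof of the lower bound on the probability.** Fix $\delta\in(0,1/4)$ and put $t'=(1+2\delta)t$. Choose $u,s\ge0$ with $u+s=t'$ and $B(u)+J(s)=R(t')$. In case (a) we have $s=0$ for large $n$, because $B'(y)\le y/M=o(1)$ on $[0,t']$.

If $u/M\to\infty$, we are in case (c) and $B(u)\sim u/2$. Since $J(t')\le J(s)+u/2$, we then replace $(u,s)$ by $(0,t')$. Thus we may assume that
$$B(u)+J(s)\le R(t')+o(R)=O(R), \tag{5.6}$$
and that either $u=o(M)$, or case (c) holds and $u/N\to a\in(0,\infty)$.

*Step 1: exceptional cells.* In case (c) with $d<0$, write $s=r_0\lambda a_d+s_0$, where $r_0$ is an integer and $0\le s_0<\lambda a_d$. Otherwise put $r_0=0$ and $s_0=s$. Then $J(s)=r_0\lambda+J(s_0)$. We prescribe the frequency $0$ for the first $r_0$ cells. If $s_0=o(t)$, we prescribe nothing else and put $r=r_0$.

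If $s_0\ge ct$, put $r=r_0+1$. Let the real number $k_*$ solve $\lambda\phi_d(k_*/\lambda)=qs_0$ on the branch used in (3.1). Then $H(k_*)=J(s_0)$. Also $|z_{k_*}|\to\infty$, because $s_0\le C(1+|z_{k_*}|)^{\bar d}$. For cell $r$ we admit every integer $k\in[k_*,k_*+\sqrt{k_*}+1]$. The length of this interval is $o(|k_*-\lambda|)$. So by Assertions 1(i) and 3(iii), $H(k)\sim J(s_0)$ and $g(k)\sim s_0$ uniformly on it.

If $r_0>0$, each empty cell has $H(0)=\lambda$ and $g(0)\sim\lambda a_d$. We also have $r_0\lambda\le Ct$ and $k_*\le2\lambda+Ct$. Hence, uniformly over the admitted vectors $(k_1,\dots,k_r)$,
$$\sum g(k_i)=s+o(t),\qquad\sum H(k_i)\le J(s)+o(R),\qquad\sum\max(k_i,\lambda)=o(n). \tag{5.7}$$
In particular $r=o(N)$.

Put $N'=N-r$, $n'=n-\sum k_i$ and $D=n'-N'\lambda=\sum(\lambda-k_i)$. By Assertion 2(i) and the Cauchy–Schwarz inequality,
$$D^2\le2\sum\max(k_i,\lambda)\cdot\sum H(k_i)=o(nR). \tag{5.8}$$
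We have
$$P_0\{\eta_i=k_i,\ i\le r\}=\frac{\pi_{n'}(N'\lambda)}{\pi_n(n)}\prod_{i\le r}\pi_{k_i}(\lambda).$$
By Assertion 2(i), the ratio is at least $c\exp\{-D^2/(N'\lambda)\}=e^{-o(R)}$. The interval for cell $r$ contains at least $c\sqrt{k_*+1}$ integers, which offsets the square root in the lower bound for $\pi_k(\lambda)$. Therefore
$$P_0\{(\eta_1,\dots,\eta_r)\text{ is admitted}\}\ge e^{-J(s)-o(R)}. \tag{5.9}$$

*Step 2: a bounded change of measure.* We construct $F=F(\xi)$ with $0<F\le C$ and $EF=1$, such that for large $n$
$$NE[Fg(\xi)]\ge(1-\delta)u,\qquad NE[F\log F]\le(1+\delta)B(u), \tag{5.10}$$
$$\beta:=E[F(\xi-\lambda)]=o\big(\sqrt{\lambda R/N}\big). \tag{5.11}$$

If $u=o(M)$, put $\theta=u/M$. Let $K\to\infty$ so slowly that $\theta K^{\bar d}\to0$, and take $F=1+\theta(\bar g(\xi)-E\bar g(\xi))$. By Assertion 2(ii), $E(g(\xi)-\bar g(\xi))^2=o(v^2)$. Hence
$$E[Fg(\xi)]=(1+o(1))\theta v^2,\qquad E[F\log F]=(1+o(1))\theta^2v^2/2,$$
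which gives (5.10). Since $g(\xi)$ is orthogonal to $\xi-\lambda$, the Cauchy–Schwarz inequality gives $\beta=o(\theta v\sqrt\lambda)$. As $N\theta^2v^2=u^2/M=O(R)$, we obtain (5.11).

If $u/N\to a\in(0,\infty)$, take $F$ proportional to $\exp\{a\min(Z^2,A)/(2+2a)\}$. Let $n\to\infty$ and then $A\to\infty$. The tilted law of $Z$ tends to the centred normal law with variance $1+a$. Accordingly $E[Fg(\xi)]\to a$ and $E[F\log F]\to\ell(a)/2$. So (5.10) holds for a large fixed $A$. The limiting law for fixed $A$ is symmetric, so $\beta=o(\sqrt\lambda)$. Here $R\ge cN$, and (5.11) follows.

*Step 3: return to the multinomial law.* Let $\Pi_1,\dots,\Pi_{N'}$ be independent unit-rate Poisson processes under a measure $P$. Let $\nu$ be the time of the $n'$-th point of their superposition. Under $P$, the vector $(\Pi_m(\nu))$ has the conditional law of the remaining frequencies given $(k_1,\dots,k_r)$.

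Define $Q$ by $dQ/dP=\prod_mF(\Pi_m(\lambda))$. Under $Q$ the processes are still independent, and the law of each has density at most $C$ with respect to its law under $P$. By (5.8), (5.11) and $R\to\infty$, we can choose $\gamma>0$, the same for all admitted vectors, with
$$|\beta|+|D|/N+\sqrt{\lambda/N}\ \ll\ \gamma\ \ll\ \sqrt{\lambda R/N}.$$
By (5.1) and (5.2), $R=o(n)$, so $\gamma=o(\lambda)$.

Conditioning on $\Pi_1(\lambda)$ gives
$$E_Q\Pi_1(\lambda+\gamma)=\lambda+\beta+\gamma,\qquad E_Q\Pi_1(\lambda-\gamma)=(1-\gamma/\lambda)(\lambda+\beta).$$
Both variables have $Q$-variance at most $C\lambda$. Since $n'/N'=\lambda+o(\gamma)$, Chebyshev's inequality gives $Q\{|\nu-\lambda|\le\gamma\}\to1$.

Under $P$, the total variation of $\mu\mapsto g(\Pi_1(\mu))$ on an interval $I$ has mean
$$\int_IE|\Delta g(\xi_\mu)|\,d\mu. \tag{5.12}$$
On $I=[\lambda-\gamma,\lambda+\gamma]$ the integrand is at most $Cv(\lambda^{-1/2}+\gamma/\lambda)$, by Assertion 3(iv). So the sum of the $N'$ variations has $Q$-mean at most
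$$CNv\Big(\frac\gamma{\sqrt\lambda}+\frac{\gamma^2}\lambda\Big)=o\big(\sqrt{MR}+vR\big)=o(t),$$
where we used (5.2). Further, $\sum_mg(\Pi_m(\lambda))$ has $Q$-mean at least $(1-\delta)u-o(t)$ and $Q$-variance at most $CM=o(t^2)$. Therefore the event
$$\mathcal A=\Big\{\sum_{m\le N'}g(\Pi_m(\nu))\ge(1-\delta)u-\delta t/4\Big\}$$
satisfies $Q(\mathcal A)\to1$, uniformly over the admitted vectors.

The relative entropy of $Q$ with respect to $P$ equals $N'E[F\log F]$. By the data processing inequality it is at least $-Q(\mathcal A)\log P(\mathcal A)-\log2$. Hence (5.10) gives
$$P(\mathcal A)\ge\exp\{-(1+\delta)B(u)-o(R)\}. \tag{5.13}$$

Since $s+(1-\delta)u\ge(1+\delta/2)t$, an admitted vector together with $\mathcal A$ forces $T>t$ for large $n$. Combining (5.9), (5.13), (5.6) and (5.2), we get
$$-\log P_0\{T>t\}\le(1+\delta)(1+2\delta)^CR+o(R),$$
where $C$ is the exponent in (5.2). Let $\delta\to0$. ∎

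**Proof of Theorems 3.1 and 3.5.** In cases (b) and (c), $\sigma(h_d)=qv$, so $R(t)$ is the right side of (3.2). In case (a), $B'=o(1)$ on $[0,t]$, so $R(t)=B(t)\sim x^2/2$. This is the value of the expression in (3.2) at $y=0$. If other $y$ are admitted in case (a), then $d=0$ or $\lambda\ge1$. The second term of (3.2) is then at least $(1+d)yt/2$, so the minimum is attained at $y=0$ for large $n$. This proves part (i).

For part (ii), put $\psi(\mu)=Eg(\xi_\mu)$. Then $\psi(\lambda)=\psi'(\lambda)=0$ and $\psi''(\mu)=E\Delta^2f(\xi_\mu)$. The event $S_N^h>NA_1(h)$ is the event $T>t_1$, where $t_1=\sum_m\psi(np_m)$. By Taylor's formula, (2.2) and Assertion 3(v),
$$t_1\sim\tfrac12N\lambda^2\varepsilon\,E\Delta^2f(\xi)=\sqrt M\,\rho\,\varepsilon\sqrt{n\lambda/2}.$$
Since $c\le\rho\le1$, the sequence $t_1$ satisfies (5.1). Now (3.3) follows from part (i) and (5.2). In case (a) the slope is equivalent to $t_1^2/(2M)\sim e_N^0(h)$. This proves Theorem 3.5, since its four count statistics have $\Delta^2h(0)>0$.

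For part (iii), it suffices by (5.2) to show that $T/t_1\to1$ in probability under the alternative. Indeed, the critical value for $T$ is then equivalent to $t_1$.

Realize the frequencies as $\Pi_m(np_m\nu)$, where $\nu$ is now the first $s$ with $\sum_{m\le N}\Pi_m(np_ms)=n$. Then $P\{|\nu-1|>A/\sqrt n\}\le A^{-2}$. For fixed $A$ put
$$W_m=\sup_{|s-1|\le A/\sqrt n}E\big(\Delta g(\xi_{snp_m})\big)^2,\qquad W=\sum_mnp_mW_m .$$
Assertion 3(iv) gives $W\le CN\lambda^2$ in cases (a) and (b), and $W\le C(N+n\varepsilon)$ in case (c). Thus $W\le C(M+t_1)=o(t_1^2)$.

We use the Poisson variance inequality $\operatorname{Var}g(\xi_\mu)\le\mu E(\Delta g(\xi_\mu))^2$ (see Klaassen, 1985). It shows that $\sum_mg(\Pi_m(np_m))$, whose mean is $t_1$, has variance at most $W$. By (5.12), the total variation of $s\mapsto\sum_mg(\Pi_m(np_ms))$ on $|s-1|\le A/\sqrt n$ has mean at most
$$2An^{-1/2}\sum_mnp_m\sqrt{W_m}\le2A\sqrt W=o(t_1).$$
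Letting $A\to\infty$ completes the proof. ∎

**Proof of Theorem 3.2.** On $\Im_{alt}$ we have $t_1=o(M)$, so $B'=o(1)$ on $[0,t_1]$. The first term of (3.3) equals $(1+o(1))(1-y)^2e_N^0(h_d)$ uniformly in $y$. For $d\le0$ we have $J(s)\ge cs$, so the minimum is at $y=0$. This proves (i).

Let $d>0$ and put $s_n=b_nN\varepsilon$. In case (b), $s_n\sim t_1\lambda^{-1-d}\to\infty$. So if $s_n$ is bounded, we are in case (c). Then $J(s)\ge cs$ on $[0,t_1]$, and again the minimum is at $y=0$. This agrees with (ii), because then $\kappa_n\ge c/(\lambda\varepsilon)\to\infty$.

Let $s_n\to\infty$. By Assertion 1(iii), $\lambda j_d(s_n)\sim\kappa_ne_N^0(h_d)$ and $j_d(ys_n)/j_d(s_n)\to y^{1/(1+d)}$. The last convergence is uniform on $[0,1]$, by monotonicity. Hence
$$\frac{e_N^\alpha(S_N^{h_d})}{e_N^0(h_d)}\sim\min_{0\le y\le1}\Big\{(1-y)^2+\kappa_n\frac{j_d(ys_n)}{j_d(s_n)}\Big\}.$$
If $\kappa_n$ has a finite positive limit, this is equivalent to $\Psi_d(\kappa_n)$. If $\kappa_n\to\infty$, the minimizers tend to $0$ and the minimum tends to $1$. If $\kappa_n\to0$, the minimizers tend to $1$ and the minimum is equivalent to $\kappa_n$. In these two cases $\Psi_d(\kappa_n)$ behaves in the same way.

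Next, $\Psi_d(\kappa)=1$ if and only if $\kappa\ge(2-y)y^{d/(1+d)}$ for all $y\in[0,1]$. The maximum of the right side is attained at $y=2d/(1+2d)$ and equals $\kappa_d^*$. Since $\Psi_d$ is continuous and non-decreasing, (ii) follows.

If $N=O(\sqrt n)$, then $s_n\sim(N/\lambda)\lambda\varepsilon\to0$, and we saw that $\kappa_n\to\infty$. Now let $N/\lambda=N^2/n\to\infty$. Expressing $\varepsilon$ through $U_n$ gives
$$\kappa_n\asymp\frac{b_n^2N}\lambda\cdot\frac{\log(e+U_n)}{U_n^{1+2d}}.$$
We have $\log(b_n^2N/\lambda)\asymp L$. For $\lambda\ge1$ this is clear. For $\lambda<1$ it follows from $b_n^2N/\lambda\asymp n\lambda\cdot\lambda^{-1-2d}$ and $N/\lambda=n\lambda\cdot\lambda^{-3}$. So the transition occurs at $U_n^{1+2d}\asymp b_n^2NL/\lambda$, that is, at $\varepsilon\asymp\varepsilon_d^*$. This proves (iii). ∎

**Proof of Theorems 3.3 and 3.4.** In dense models $\rho\to1$ and $b_n\to1$. With $\tau_n=\lambda\varepsilon$ and $\omega_n=N\varepsilon$, formula (3.3) becomes
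$$e_N^\alpha(S_N^{h_d})\sim\frac{n\varepsilon}2\min_{0\le y\le1}\Big\{\frac{\ell((1-y)\tau_n)}{\tau_n}+\frac{2j_d(y\omega_n)}{\omega_n}\Big\}. \tag{5.14}$$
For $d=0$ the second term is $y$. Since $\ell'<1$, the minimum is at $y=0$. Together with Theorem 3.2(i) for bounded $\lambda$, this gives Theorem 3.3(i).

Under the conditions of Theorem 3.4, both terms in (5.14) converge uniformly in $y$. The first tends to $\ell((1-y)\tau)/\tau$, or to $1-y$ if $\tau=\infty$. By Assertion 1, the second tends to:

- $y$, if $\omega=0$;
- $2j_d(y\omega)/\omega$, if $0<\omega<\infty$;
- $0$, if $\omega=\infty$ and $d>0$;
- $(1+d)y$, if $\omega=\infty$ and $d<0$.

For $\tau=\infty$ the minimum is attained at $y=1$, because $j_d$ is $\frac12$-Lipschitz. For $\tau<\infty$, $\omega=\infty$ and $d<0$, we minimize $\ell(a)+(1+d)(\tau-a)$ over $0\le a\le\tau$. The minimizer is $a=\min\{\tau,(1+d)/|d|\}$. Dividing by the value for $d=0$ gives Theorem 3.4.

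For $d=1$ we have $\rho=b_n=1$ and
$$\kappa_n=\frac{4\log(e+\sqrt{N\varepsilon})}{\sqrt{n\lambda\varepsilon^3}},\qquad(N\varepsilon)^3=(N/\lambda)^2\,n\lambda\varepsilon^3 .$$
If $N/\lambda\to\infty$ and $0<\zeta<\infty$, then $\log(e+\sqrt{N\varepsilon})\sim L/3$, so $\kappa_n\to4/(3\sqrt\zeta)$. This extends to $\zeta=0$ and $\zeta=\infty$, because $\kappa_n$ decreases in $\varepsilon$. If $N/\lambda$ is bounded, then $n\lambda\varepsilon^3=(N/\lambda)(\lambda\varepsilon)^3\to0$, so $\zeta=0$ and $\kappa_n\to\infty$. Since $\kappa_1^*=\frac43\sqrt{2/3}$, Theorem 3.3(ii) follows from Theorem 3.2(ii). ∎

## Appendix

We keep the notation of Section 5 and put $w=\min(1,\lambda)$.

**Assertion 1.** *(i) For $u\ge0$,*
$$c\min\{(u-1)^2,|u-1|\}\le\phi_d(u)\le C\{(u-1)^2+|u-1|^{\bar d}\}.$$
*Also, $u_n-1\sim u_n'-1$ implies $\phi_d(u_n)\sim\phi_d(u_n')$.*

*(ii) The function $j_d$ is increasing, subadditive and $\frac12$-Lipschitz, and $j_d(s)\sim s/2$ as $s\to0$. For all $u\ge0$, $j_d(\phi_d(u))\le\phi_0(u)/2$.*

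*(iii) If $d\le0$, then $0\le j_d(s)-(1+d)s/2\le1$. If $d>0$, then $j_d(s)\sim U\log U$ as $s\to\infty$, where $U=(d(d+1)s/2)^{1/(1+d)}$.*

*(iv) We have $j_d(s)\ge c\min(s,1)$, and $j_d(as)\le a^Cj_d(s)$ for $a\ge1$.*

*Proof.* The function $\phi_d$ is continuous and is positive for $u\ne1$. It is equivalent to $(u-1)^2$ near $1$. At infinity it is equivalent to a multiple of $u^{1+d}$, $u\log u$ or $u$, according as $d>0$, $d=0$ or $d<0$. This gives (i).

For $d=0$ we have $j_0(s)=s/2$, and the rest is clear. Let $d\ne0$. On the branch in (3.1), $y=d\log u\ge0$ and
$$j_d'(\phi_d(u))=\frac{y}{2(e^y-1)} .$$
This decreases from $1/2$ as $u$ moves away from $1$. So $j_d$ is increasing and $\frac12$-Lipschitz. It is concave on $[0,\infty)$ if $d>0$, and on $[0,a_d]$ if $d<0$. On the other branch $\phi_d''(u)=2u^{d-1}\le\phi_0''(u)$, so there $j_d(\phi_d)\le\phi_d/2\le\phi_0/2$.

For $d>0$, concavity gives subadditivity. For $d<0$ it is enough to check it for $s,s'\in[0,a_d]$. If $s+s'\le a_d$, it again follows from concavity. Otherwise concavity gives
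$$j_d(s)+j_d(s')\ge j_d(a_d)+j_d(s+s'-a_d)=j_d(s+s').$$
For $d<0$, the function $j_d(s)-s/a_d$ is periodic and lies in $[0,1]$. For $d>0$, (iii) follows from (3.1). Part (iv) follows from concavity if $d>0$. If $d<0$, it follows from (iii) and $j_d(as)\le j_d(s)+(a-1)s/2$. ∎

**Assertion 2.** *(i) For every $\lambda>0$ we have $P\{H(\xi)\ge y\}\le2e^{-y}$ and*
$$\frac{(k-\lambda)^2}{2\max(k,\lambda)}\le H(k)\le\frac{(k-\lambda)^2}\lambda,\qquad\frac{e^{-H(k)}}{e\sqrt{k+1}}\le\pi_k(\lambda)\le\lambda^{-1/2}.$$
*Moreover $H(k)\ge|z_k|/4$ if $|z_k|\ge1$.*

*(ii) For fixed $\delta\in(0,1)$ and $r\ge0$, and all sufficiently large $K$, uniformly in $\lambda$,*
$$E\big[e^{(1-\delta)H(\xi)}+|Z|^r;\ |Z|>K\big]\le Cw^2e^{-cK}.$$

*Proof.* The first inequality is Chernoff's bound for the two tails. The bounds on $H$ follow from $H''(k)=1/k$ and $\log u\le u-1$. The bounds on $\pi_k$ follow from $\pi_k(\lambda)=e^{-H(k)}\pi_k(k)$, Stirling's inequalities and the fact that $\lfloor\lambda\rfloor$ is a mode. If $|z_k|\ge1$, then $\max(k,\lambda)\le2|z_k|(1+\lambda)$, so $H(k)\ge|z_k|/4$.

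If $\lambda\le1$ and $|z_k|\ge8$, then $k\ge|z_k|>e^2$, so $H(k)\ge|z_k|\log(e/\lambda)$. Hence for every $\lambda$, the inequality $|z_k|>K\ge8$ implies $H(k)\ge y_0:=\frac K4\log(e/w)$. Integrating the tail bound in (i), we get
$$E\big[e^{(1-\delta)H(\xi)};\ H(\xi)\ge y_0\big]\le\frac2\delta e^{-\delta y_0}=\frac2\delta(w/e)^{\delta K/4}.$$
This has the required form for $K\ge8/\delta$. Finally $|Z|^r\le Ce^{H(\xi)/2}$, so the second summand is covered by the case $\delta=1/2$. ∎

**Assertion 3.** *In cases (a)–(c) the following hold.*

*(i) $v\asymp w$ and $|g(k)|\le C(1+|z_k|)^{\bar d}$.*

*(ii) In case (c), $v^2\to2$, and $g(k)=f(k)-1+o(1+|z_k|)$ uniformly in $k$. Also $(Z,g(\xi))$ converges in law and with all moments to $(Y,Y^2-1)$, where $Y$ is standard normal.*

*(iii) In cases (b) and (c), $qg(k)\sim\lambda\phi_d(k/\lambda)$ along any sequence with $|z_k|\to\infty$. In case (a) there is $c_0>0$ such that $c_0g(k)\le H(k)$ whenever $|z_k|\ge C$.*

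*(iv) In cases (a) and (b), $E(\Delta g(\xi_\mu))^2\le C(\mu+\lambda)$ for $\mu$ in any fixed bounded set. In case (c), $E(\Delta g(\xi_\mu))^2\le C(\lambda+(\mu-\lambda)^2)/\lambda^2$ for $\lambda/2\le\mu\le2\lambda$.*

*(v) If $|\mu-\lambda|=o(1+\lambda)$, then $E\Delta^2f(\xi_\mu)\sim E\Delta^2f(\xi)$. Also $\rho\ge c$ for large $n$, and $\rho\to1$ if $\lambda_\infty\in\{0,\infty\}$.*

*Proof. Cases (a) and (b).* The function $f$ is fixed, grows polynomially and vanishes at $0$ and $1$. So for bounded $\mu$,
$$Ef(\xi_\mu)=O(\mu^2),\qquad E\Delta f(\xi_\mu)=O(\mu),\qquad E(\Delta f(\xi_\mu))^2=O(\mu).$$
This gives (iv), and also $g(k)=f(k)+O(1+k)$. The bound on $g$ follows. So does (iii): in case (b) both $g(k)$ and $\lambda^{1+d}\phi_d(k/\lambda)$ are equivalent to $2k^{1+d}/(d(d+1))$, and in case (a) we have $H(k)\ge ck\log k$ for large $k$.

If $\lambda_\infty>0$, then $v$ has a positive limit, since $f$ is not linear. If $\lambda_\infty=0$, then $f(2)=\Delta^2f(0)>0$ and
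$$v^2=Ef^2(\xi)-(Ef(\xi))^2-\lambda(E\Delta f(\xi))^2\sim f(2)^2\lambda^2/2 .$$
This proves (i). Part (v) follows because $E\Delta^2f(\xi_\mu)$ is continuous in $\mu$ and positive at $\lambda_\infty$.

*Case (c).* By Assertion 1(i),
$$c\min(z_k^2,|z_k|)\le f(k)\le C(1+|z_k|)^{\bar d}.$$
The variable $Z$ is asymptotically standard normal and has bounded moments of every order. Also $f(\xi)-Z^2\to0$ in probability. Hence $Ef(\xi)\to1$ and $E\Delta f(\xi)=\lambda^{-1}\operatorname{cov}(f(\xi),\xi)=o(\lambda^{-1/2})$. This proves (i)–(iii).

Let $\lambda/2\le\mu\le2\lambda$. The event $\xi_\mu<\lambda/4$ has probability at most $e^{-c\lambda}$. On it $|\Delta f|+|\Delta^2f|\le C\lambda$, so its contribution is negligible. For $k\ge\lambda/4$ we use
$$\Delta f(k)=\int_0^1\phi_d'\Big(\frac{k+a}\lambda\Big)da,\qquad\lambda\Delta^2f(k)=2\int_0^1\!\!\int_0^1\Big(\frac{k+a+a'}\lambda\Big)^{d-1}da\,da'.$$
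For $u\ge1/4$ we have $|\phi_d'(u)|\le C(|u-1|+|u-1|^{\bar d-1})$. For every fixed $r\ge2$,
$$E|\xi_\mu/\lambda-1|^r\le C\big(\lambda^{-1}+(\mu/\lambda-1)^2\big).$$
Together with $\Delta g=\Delta f-E\Delta f(\xi)$, this gives (iv). If $\mu\sim\lambda$, the second identity and uniform integrability give $\lambda E\Delta^2f(\xi_\mu)\to2$. This proves (v). ∎

**Assertion 4.** *Let $0<\delta<1$ and $m=\lfloor(1-\delta)N\rfloor$. For every function $G$ with $Ee^{G(\xi)}<\infty$ and every real $y$,*
$$P_0\Big\{\sum_{i\le N}G(\eta_i)\ge y\Big\}\le\frac4{\sqrt\delta}\exp\Big\{-\frac mN\big(y-N\log Ee^{G(\xi)}\big)\Big\}.$$

*Proof.* The quantity $\frac mN\sum_{i\le N}G(\eta_i)$ is the average of the sums of $G(\eta_i)$ over all sets of $m$ cells. By Jensen's inequality and exchangeability,
$$E_0\exp\Big\{\frac mN\sum_{i\le N}G(\eta_i)\Big\}\le E_0\exp\Big\{\sum_{i\le m}G(\eta_i)\Big\}.$$
Consider the density of $(\eta_1,\dots,\eta_m)$ with respect to the law of $m$ independent copies of $\xi$. At a point with coordinate sum $k$ it equals $\pi_{n-k}((N-m)\lambda)/\pi_n(n)$. By Assertion 2(i), this is at most $e\sqrt{n+1}/\sqrt{\delta n}\le4/\sqrt\delta$. So the last expectation is at most $4\delta^{-1/2}(Ee^{G(\xi)})^m$, and Markov's inequality finishes the proof. ∎
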